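\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sA}{\mathsf A}
\newcommand{\sP}{\mathsf P}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\pp}{\mathsf p}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\bJ}{\mathbf J}
\newcommand{\gl}{\lambda}
\newcommand{\gve}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Spectral Clustering and Random Edge Lengths:\\
The Outliers of the Geodesic Matrix and a Phase Transition}
\author{Claude}
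\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study classical multidimensional scaling of the shortest path metric of a
stochastic block model with bounded mean degree and independent random edge
lengths. We assume that the lengths have bounded densities and that certain
poles are simple, and we discard $o(n)$ remote vertices of the giant component.
The resulting matrix is then an explicit matrix of bounded rank plus an error of
operator norm $n^{1/2+o(1)}$. Its outlying eigenvalues are indexed by multisets
of complex Malthusian roots. For assortative models with equal expected degrees
and a common length law, an outlier carries block information only above an
explicit threshold and, barring ties between exponents, one does so everywhere
above it. For Gamma lengths of growing shape the threshold tends to the
Kesten--Stigum bound. In these models, at relative distance $\gve$ above that
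bound, the smallest index of an informative outlier over all admissible length
laws does not grow with $n$ and is $\exp(\Theta(\gve^{-1/3}))$ as $\gve\to0$.
\end{abstract}

\section{Introduction}

Spectral clustering with the adjacency matrix or a Laplacian breaks down on
graphs of bounded average degree, because these matrices do not concentrate.
Bhattacharyya and Bickel \cite{BB14,BB15} proposed a remedy: apply classical
multidimensional scaling (MDS) to the matrix of geodesic distances and cluster a
fixed number of leading eigenvectors. Their aim was to reach the Kesten--Stigum
threshold $\gl_2^2>\gl_1$, which was predicted by Decelle et al.\ (2011)
\cite{DKMZ} and attained by Massouli\'e (2014) \cite{Mas} and by Mossel, Neeman
and Sly (2018) \cite{MNS18}.

The argument in \cite{BB15} compares the distance matrix with the block matrix
of first order limits of $d(u,v)/\log n$. The limits within and between blocks
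both equal $1/\log\gl_1$, so that comparison has no eigengap, and we do not rely
on it. Block membership shifts the mean distance only by a negative power of $n$,
while each distance fluctuates on the scale of a constant. To find the leading
eigenvectors one needs the fluctuations of $n^2$ dependent distances to cancel
in operator norm almost as well as independent ones would.

We prove this cancellation when the edges have continuous random lengths, after
removing $o(n)$ remote vertices and under the conditions (C1)--(C3) below. It
gives the growth exponent of each of the leading eigenvalues. The lengths may be
part of the data. They may also be supplied by the statistician, and this gives
a version of the method of \cite{BB15} that meets its goal. For an unweighted
assortative block model with equal expected degrees, anywhere above the
Kesten--Stigum threshold, suitable artificial lengths make one eigenvector of
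bounded index correlate with the blocks. We also show that, whatever admissible
length law is used, the index of such an outlier must diverge at the threshold,
and we find the order of its logarithm.

Section 2 has the model and the earlier work, Section 3 the algorithm, and
Section 4 the theorems and their proofs.

\section{Preliminaries}

\subsection{Notation and the Block Model with Edge Lengths}

\begin{definition}
Fix $K\ge1$, a probability vector $\pi$ on $\{1,\dots,K\}$, a symmetric
$K\times K$ matrix $B$, and laws $F_{ab}=F_{ba}$ on $(0,\infty)$. The vertices
$u\in V=\{1,\dots,n\}$ receive independent types $c_u$ with law $\pi$. Given the
types, each pair $\{u,v\}$ is independently an edge with probability
$B_{c_uc_v}/n$, and this edge has an independent length with law $F_{c_uc_v}$.
The \textbf{geodesic distance} $d(u,v)$ is the least total length of a path from
$u$ to $v$, or $\infty$ if there is no path.
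\end{definition}

Let $\Pi=\operatorname{diag}(\pi)$ and write $B=\sum_k\gl_k\phi_k\phi_k^T$, where
the $\phi_k$ are orthonormal in $L^2(\pi)$ and $\gl_1\ge|\gl_2|\ge\cdots$ are the
eigenvalues of $B\Pi$. We always assume:
\begin{itemize}
\item[(C1)] All $\pi_a$ and $B_{ab}$ are positive, and $\gl_1>1$.
\item[(C2)] Each $F_{ab}$ has a bounded density.
\end{itemize}
For the results on clustering we add a homogeneity condition, under which
neither degrees nor lengths reveal the type of a vertex:
\begin{itemize}
\item[(H)] $K\ge2$, $\gl_2>0$, $\sum_bB_{ab}\pi_b=\gl_1$ for all $a$, and
$F_{ab}=F$ for all $a,b$.
\end{itemize}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and
whp for ``with probability tending to one''. The positive constants $c,C$ may
change from line to line.

\subsection{Malthusian Roots and the Branching Process}\label{sec:modes}

Let $\mu$ be the matrix of measures $\mu_{ab}=B_{ab}F_{ab}$. A hat denotes the
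Laplace transform, as in $\hat F(z)=\int e^{-z\ell}F(d\ell)$. For real $z\ge0$
let $\varrho(z)$ be the Perron eigenvalue of $\hat\mu(z)\Pi$. It decreases
strictly from $\gl_1$ to $0$. The \emph{Malthusian parameter} $\nu>0$ is defined
by $\varrho(\nu)=1$. Put
\[
U=\sum_{k\ge1}\mu*(\Pi\mu)^{*(k-1)},\qquad
\hat U(z)=(I-\hat\mu(z)\Pi)^{-1}\hat\mu(z).
\]
The symmetric matrix $\hat U$ is meromorphic on $\re z>0$. By the
Riemann--Lebesgue lemma it has finitely many poles with $\re z\ge\nu/2$. Our last
standing assumption is:
\begin{itemize}
\item[(C3)] The poles of $\hat U$ with $\re z>\nu/2$ are simple.
\end{itemize}
Length laws satisfying (C2) and (C3) are called \emph{admissible}.

Write the residue at each of these poles as a sum of matrices $\psi\psi^T$ with
linearly independent $\psi\in\mathbb C^K$. We use conjugate vectors at conjugate
poles, and real or purely imaginary vectors at real poles. The resulting pairs
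$(z_j,\psi_j)$, $0\le j\le J$, are the \emph{modes}. They satisfy
$\hat\mu(z_j)\Pi\psi_j=\psi_j$. By the Perron--Frobenius theorem and (C2) we may
take $z_0=\nu$ and $\psi_0>0$, and then $\re z_j<\nu$ for $j\ge1$.

Put $U^0(s)=\sum_jz_j^{-1}e^{z_js}\psi_j\psi_j^T$. For every $\eta>0$ and all
real $s$,
\begin{equation}\label{renewal}
\big\|U[0,s]-U^0(s)\big\|\le C_\eta\, e^{\nu s/2+\eta\max(s,0)} .
\end{equation}
For $s<0$ this is immediate. For $s\ge0$, move the inversion integral of
$\hat U(z)e^{zs}/z$ to a vertical line just to the right of $\nu/2$. The integral
converges absolutely, since $\hat\mu$ is square integrable on vertical lines by
(C2).

For a nonzero vector $m=(m_1,\dots,m_J)$ of nonnegative integers, that is, a
nonempty multiset of modes other than the mode $0$, define
\begin{equation}\label{exponent}
\omega(m)=\sum_{j\ge1}m_j\Big(1-\frac{z_j}\nu\Big),\qquad
\vartheta(m)=1-\re\omega(m).
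\end{equation}
A finite number $k_*$ of multisets have $\vartheta(m)>1/2$. List their exponents
as $\vartheta_1\ge\dots\ge\vartheta_{k_*}$, and set $\vartheta_k=1/2$ for
$k>k_*$.

Consider the branching process in which a particle of type $a$ has children of
type $b$ at lengths forming a Poisson process of intensity $\pi_b\mu_{ab}$.
Unless specified, the type $c_o$ of the root has law $\pi$. Let $\ell_x$ be the
total length from the root to $x$. The sums
\[
\sum_{x\text{ in generation }i}e^{-z_j\ell_x}\psi_j(c_x)
\]
are the additive martingales of Biggins \cite{Big}. Their increments have
variance at most $C\varrho(2\re z_j)^i$, so they converge geometrically in $L^2$,
to limits $\cW_j$. The probabilities of $\{\cW_0=0\}$ for the different root
types form a fixed point of the offspring generating function, and they are less
than one. Hence $\cW_0>0$ almost surely on survival. On that event put
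\begin{equation}\label{RY}
\cR=-\nu^{-1}\log(\cW_0/\sqrt\nu),\qquad \cY_j=\cW_je^{z_j\cR},\qquad
\cY^m=\prod_{j\ge1}\cY_j^{m_j}.
\end{equation}

Under (H) we have
$\hat U=\sum_k\gl_k\hat F(1-\gl_k\hat F)^{-1}\phi_k\phi_k^T$ with $\phi_1=\one$.
The modes are then the roots of $\gl_k\hat F(z)=1$ with $\re z>\nu/2$, and $\psi$
is a multiple of $\phi_k$. We call the modes with $k=1$ \emph{neutral}.

\subsection{Asymptotics and Earlier Results}

\begin{definition}
Unit vectors $\xi_1,\dots,\xi_k$ indexed by vertices are \textbf{blind} if, for
any two blocks, the empirical laws of $\sqrt n(\xi_1(u),\dots,\xi_k(u))$ over the
two blocks are at Prokhorov distance tending to $0$ in probability. A unit vector
$\xi$ is \textbf{informative} if for some $c>0$, whp, there are two blocks over
which the averages of $\sqrt n\,\xi(u)$ differ by at least $c$.
\end{definition}

An informative vector gives \emph{weak recovery}: a set of vertices that contains
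two of the blocks in proportions differing by a constant. Following \cite{SM},
include $u$ with probability $\frac12+\sqrt n\,\xi(u)/(2C)$, clipped to $[0,1]$.
Clipping $\sqrt n\,\xi$ at $\pm C$ moves its block averages by $O(1/C)$, so any
large constant $C$ works. For two symmetric blocks and uninformative lengths,
weak recovery is impossible when $\gl_2^2\le\gl_1$ \cite{MNS15}.

Above this bound, spectral methods succeed with counts of self-avoiding paths
\cite{Mas} and with the non-backtracking matrix \cite{BLM}. Stephan and
Massouli\'e (2019) \cite{SM} and Abbe et al.\ (2020) \cite{ABRS} reach it with
indicators of distances up to a small multiple of $\log n$. Only a vanishing
fraction of pairs are that close, and the indicators are then small perturbations
of path counts. The geodesic matrix is dominated by typical pairs, for which
several paths compete. For unit lengths, Reittu et al.\ (2018) \cite{RLRF}
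computed heuristically the difference between the mean distances within and
between blocks, and argued that it should exceed the noise exactly when
$\gl_2^2>\gl_1$.

With random lengths, the limit law of a single distance is known from Bhamidi,
van der Hofstad and Hooghiemstra \cite{BHH11,BHH17}, and for inhomogeneous graphs
with exponential lengths from Kolossv\'ary and Komj\'athy \cite{KK}. Under (H)
this limit does not depend on the types. Dreveton et al.\ \cite{DCGT} study
shortest paths in weighted block models for graph sparsification. Roots with
$\re z>\nu/2$ are known to govern the fluctuations of general branching processes
\cite{IKM}. We know of no earlier description of the leading eigenvalues of the
matrix of first passage distances, even for $K=1$.

\section{Algorithm}

\begin{enumerate}
\item If the graph is unweighted, give its edges independent lengths with a law
$F$ of our choice. Compute $D_{uv}=\min\{d(u,v),(\log n)^2\}$.
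\item Let $r_n$ be the $\lceil n^{4/3}\rceil$-th smallest entry of $D$. Keep the
set $V_*$ of vertices whose row has at least $n^{1/3}/\log n$ entries that are at
most $r_n$.
\item With $\bJ=I-\one\one^T/|V_*|$, form
\[
\bar D=-\bJ\,\big[D_{uv}^2\big]_{u,v\in V_*}\,\bJ .
\]
\item Find the largest eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $\bar D$ and
orthonormal eigenvectors $\xi_1,\xi_2,\dots$.
\item Round $\xi_{k_0+1}$ as in Section 2.3, where $k_0$ is given by Theorem
\ref{thm:blocks}. For two symmetric blocks, use its signs.
\end{enumerate}

We make three comments.
\begin{itemize}
\item[(a)] Steps 3 and 4 are classical MDS, as in \cite{BB15}. The cap on
distances in Step 1 also has a counterpart there.
\item[(b)] Step 2 takes the place of extracting the giant component. By Lemma
\ref{lem:local} and \cite{BJR}, $V_*$ differs from that component by $o(n)$
vertices whp.
\item[(c)] Under (H), the index $k_0$ depends only on $\gl_1$, $\gl_2$ and $F$.
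We treat these as known.
\end{itemize}

\section{Theoretical Results}

\begin{theorem}\label{thm:spec}
Assume \textup{(C1)--(C3)}. For every fixed $k$,
\[
\frac{\log\sigma_k}{\log n}\to\vartheta_k\quad\text{in probability.}
\]
\end{theorem}

We call $\sigma_1,\dots,\sigma_{k_*}$ the \emph{outliers}.

\begin{theorem}\label{thm:blocks}
Assume \textup{(C1)--(C3)} and \textup{(H)}, and consider the condition
\begin{equation}\label{threshold}
\gl_2\,\hat F(\nu/2)>1 .
\end{equation}
\begin{itemize}
\item[(i)] If \eqref{threshold} fails, then $\xi_1,\dots,\xi_{k_*}$ are blind.
\item[(ii)] If \eqref{threshold} holds, let $\nu_2>\nu/2$ be the real solution of
$\gl_2\hat F(\nu_2)=1$, and let $k_0$ be the number of multisets with
$\vartheta(m)>\nu_2/\nu$. Then $\xi_1,\dots,\xi_{k_0}$ are blind. Suppose also
that there is \emph{no tie}, meaning that no multiset of neutral modes has
$\vartheta(m)=\nu_2/\nu$. Then $\xi_{k_0+1}$ is informative.
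\item[(iii)] If \eqref{threshold} holds with no tie, $K=2$ and $\pi_1=\pi_2$,
then the fraction of $V_*$ misclassified by the signs of $\xi_{k_0+1}$, up to
exchanging the labels, converges in probability to a constant less than $1/2$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:KS}
Assume \textup{(C1)} and \textup{(H)}, and write $\gl_2^2=(1+\gve)\gl_1$. There
are $c,C,\gve_0>0$, depending only on $\gl_1$, such that the following hold.
\begin{itemize}
\item[(i)] The Gamma law with shape $\kappa\ge1$ is admissible, and for it
\eqref{threshold} reads
\begin{equation}\label{mean}
\gl_2>\Big(\frac{1+\gl_1^{1/\kappa}}2\Big)^{\kappa}.
\end{equation}
If \eqref{mean} holds, and $\kappa\le4$ or
$\cos(2\pi/\kappa)\le\gl_1^{-1/(2\kappa)}$, then $\xi_1$ is informative.
\item[(ii)] For every $\gve>0$, some Gamma law satisfies \eqref{threshold} with
no tie, so that the algorithm achieves weak recovery. If $\gve\le\gve_0$, this
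law can be chosen with $k_0\le\exp(C\gve^{-1/3})$.
\item[(iii)] If an admissible law satisfies \eqref{threshold}, then $\gve>0$. If
moreover $\gve\le\gve_0$, then $k_0\ge\exp(c\,\gve^{-1/3})$.
\end{itemize}
\end{theorem}

\noindent\textbf{Notes:}
\begin{enumerate}
\item The right side of \eqref{mean} is a power mean of $1$ and $\gl_1$. It is
the arithmetic mean for exponential lengths, and it decreases to the
Kesten--Stigum value $\sqrt{\gl_1}$ as $\kappa\to\infty$.
\item For $\gl_1=3$ and $\kappa=35$, part (i) of Theorem \ref{thm:KS} makes the
first eigenvector informative as soon as $\gl_2^2\ge1.01\,\gl_1$.
\item The negative statements concern outliers. We prove nothing about
eigenvectors whose eigenvalues have order $n^{1/2+o(1)}$. Unit lengths are
excluded by (C2).
\end{enumerate}

The analysis falls into two parts.
\begin{itemize}
\item[I.] We approximate $\bar D$ in operator norm by a matrix of bounded rank.
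Trail counts are expanded around their means, in the spirit of \cite{Mas}. We
pass from counts to distances by a matrix form of the Stein--Chen identity
\cite{Chen}, a method applied to single distances in \cite{BR}. The main error
term is decoupled by thinning the graph and extrapolating with Markov's
polynomial inequality. Other uses of that inequality in a similar role appear in
\cite{EI,CGTH}.
\item[II.] We read off the eigenvalues and eigenvectors by perturbation theory.
\end{itemize}
The outcome of Part I is the following theorem.

\begin{theorem}\label{thm:exp}
Assume \textup{(C1)--(C3)} and let $T=\nu^{-1}\log n$. There are random vectors
$R,Y_1,\dots,Y_J$ indexed by $V_*$ with the following properties. The empirical
law of $(c_u,R_u,(Y_j(u))_j)$ converges weakly, in probability, to the law of
$(c_o,\cR,(\cY_j)_j)$ given survival. For every $\eta>0$, whp,
$\max_u|R_u|\le\eta T$, $\max_{u,j}|Y_j(u)|\le n^\eta$, and
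\begin{equation}\label{expansion}
\Big\|\bar D-\bJ\Big(-2RR^T+\sum_{\vartheta(m)>1/2}M_m\Big)\bJ\Big\|
\le n^{1/2+\eta}.
\end{equation}
Here, with $\zeta=\sum_jm_jz_j/\nu$ and $Y^m=\prod_jY_j^{m_j}$,
\begin{gather*}
M_m(u,v)=b_m\,n^{-\omega(m)}
\Big(T+R_u+R_v+\frac{\Gamma'(\zeta)}{\nu\Gamma(\zeta)}\Big)Y^m(u)Y^m(v),\\
b_m=-\frac{2\Gamma(\zeta)}\nu\prod_{j\ge1}\frac{(-1/z_j)^{m_j}}{m_j!}\ne0 .
\end{gather*}
\end{theorem}

\subsection{A Key Moment Estimate}

Put $L=\log n$, $T_+=T+(\log L)^2$ and $h=\lceil L^2\rceil$, so that
$e^{\nu T_+}=n^{1+o(1)}$. We condition on the types, and assume that each block
size is within $L\sqrt n$ of its mean, as it is whp.

It is convenient to use a Poisson multigraph. Let
$\pp(x,y,d\ell)=\mu_{c_xc_y}(d\ell)/n$ on $V\times V\times(0,\infty)$, and let
$G$ be a Poisson process of intensity $\pp/2$. Each point is an \emph{edge}, and
it gives two \emph{arcs}, one in each direction. With probability bounded below,
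$G$ has no loops or multiple edges. Given this event it is our model with edge
probabilities $B_{ab}/(n+B_{ab})$, whose squared Hellinger distance from the
original model is $O(1/n)$. So it suffices to prove the theorems for $G$.

A \emph{trail} is a walk that repeats no edge. \emph{Length} always means the sum
of the edge lengths, and is written $|\cdot|$. Fix $z_*$ with
$\varrho(z_*)\le1/2$. The expected number of trails with $h+1$ edges and length
at most $T_+$ is at most $Cne^{z_*T_+}2^{-h}=o(1)$. From now on we count only
trails with at most $h$ edges and cycles with at most $2h$ edges.

Let $f$ be a function of $k$ arcs and let $w$ be a word with $k$ letters from
$\{\sA,\sP\}$. Define $[w]f$ by summing the $\sA$ slots over arcs of distinct
edges of $G$ and integrating the $\sP$ slots against $\pp$. Extend the definition
multilinearly to the letter $\sZ=\sA-\sP$. The multivariate Mecke formula
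\cite[Chapters 4 and 12]{LP} expresses $\E\prod_i[w_i]f_i$ as a sum over
partitions of all the slots, subject to three rules:
\begin{itemize}
\item no class contains two slots of the same bracket;
\item every $\sP$ slot is alone in its class;
\item no $\sZ$ slot is alone in its class.
\end{itemize}
The slots of a class are one edge, in any relative orientations, and this edge is
integrated against $\pp$. The third rule holds because a lone $\sA$ slot
contributes the same as a $\sP$ slot.

Our functions $f$ are supported on walks. Gluing the walks according to the
partition gives a \emph{diagram}: a multigraph $H$ together with a list of trails
that cover it. Some endpoints of the trails may be \emph{pinned} to given
vertices of $V$. The other vertices of $H$ are summed freely over $V$. Let $e(H)$
be the number of edges and $\ell(H)$ their total length, and put
\[
\chi(H)=\#\{\text{unpinned vertices of }H\}-e(H).
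\]

\begin{lemma}\label{lem:diag}
Fix $q$, $\chi_0$ and $z>0$. Consider a family of diagrams, each covered by at
most $q$ trails of at most $2h$ edges, with $\chi(H)\le\chi_0$ and with integrand
at most $Ae^{-z\ell(H)}$ in modulus. Their total contribution is at most
\[
A\,L^{C}\,n^{\chi_0}\max_H\varrho(z)^{e(H)} .
\]
\end{lemma}

\begin{proof}
Suppress the vertices of degree two that are not endpoints of trails. Every leaf
is such an endpoint, and the cycle rank is at most $q-\chi$. So the reduced graph
has $k\le C(q+1-\chi)$ edges, and also $k\le2qh$. A reduced edge made of $i$
edges contributes at most
\[
(1+CLn^{-1/2})^i\,n^{-1}\max_{a,b}\big(\hat\mu(z)(\Pi\hat\mu(z))^{i-1}\big)_{ab}
\le C\varrho(z)^i/n .
\]
Thus one diagram contributes at most $AC^kn^\chi\varrho(z)^{e(H)}$. A diagram is
determined by the reduced graph, the numbers $i$, and the trails in the reduced
graph, each of which has at most $k$ steps. Hence there are at most
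$h^{C(q+1-\chi)}$ diagrams with a given $\chi$. Now sum over $\chi\le\chi_0$.
\end{proof}

We take $z=\nu$, so that $\varrho(z)=1$, unless we say otherwise. A constraint
$\ell(H)\le r$ then allows $A=Ce^{\nu r}$ for a bounded integrand. Our words have
a bounded number of runs of equal letters, so summing over words costs only a
power of $L$. Taking $z=z_*$ shows that diagrams with $e(H)>h/2$, $\ell(H)=O(T)$
and polynomially bounded integrand contribute less than any power of $n$.

Write $X\prec y$ if, for all $q$ and $\eta>0$, we have $\|X\|_{L^q}\le n^\eta y$
for large $n$, uniformly in the parameters of $X$. This follows from
$\E|X|^q\le n^{C_0}y^q$ for all even $q$ and large $n$, with $C_0$ independent of
$q$. The relation is preserved by maxima over polynomially many variables.

Let $f_t$ be the indicator of the walks from $u$ to $v$ of length at most $t$,
and put
\[
N_t(u,v)=\sum_{k=1}^h[\sA^k]f_t,\qquad Z_t(u,v)=\sum_{k=1}^h[\sZ^k]f_t .
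\]
So $N_t$ counts trails. For a walk from $u$ of length $\ell$ ending at $x$, let
$g_j=e^{-z_j\ell}\psi_j(c_x)$. Define
\begin{equation}\label{WL}
W_j(u)=\sum_{k=0}^h[\sZ^k]\big(g_j1\{\ell\le T_+\}\big),\qquad
\Lambda_t(u,v)=\frac1n\sum_{j=0}^J\frac{e^{z_jt}}{z_j}W_j(u)W_j(v).
\end{equation}
The matrix $\Lambda_t$ is real.

\begin{lemma}\label{lem:crude}
The following hold uniformly in $u,v$ and $0\le r,r'\le3T$.
\begin{itemize}
\item[(a)] $W_j(u)\prec1$. The number of trails from $u$ of length at most $r$ is
$\prec e^{\nu r}$.
\item[(b)] $N_{T_+}(u,v)\prec1$. The number of pairs formed by a trail from $u$
of length at most $r$ and a cycle through its endpoint of length at most $r'$ is
$\prec1+e^{\nu(r+r')}/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider $q$-th moments. In (a) the diagrams are connected and pinned, so
$\chi\le0$. For $W_j$, every edge is used at least twice and $2\re z_j>\nu$, so
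the integrand is at most $Ce^{-\nu\ell(H)}$. For the trail count,
$\ell(H)\le qr$.

In (b), add the $q$ configurations to the diagram one at a time. Each is attached
to a pinned vertex, and its unpinned vertices have degree at least two. So a
configuration that brings a new edge brings more new edges than new vertices. If
$k$ configurations do this, then $\chi\le-k$ and $\ell(H)\le kr_0$, where $r_0$
is $T_+$ or $r+r'$. The moment is therefore at most
$L^C\sum_{k\le q}(e^{\nu r_0}/n)^k$.
\end{proof}

\subsection{Trail Counts and the Branching Process}

\begin{lemma}\label{lem:linear}
Uniformly in $0\le t\le T_+$,
\begin{equation}\label{linear}
\E\|N_t-Z_t-\Lambda_t\|_F^2\le n^{1+o(1)} .
\end{equation}
There are $\nu'<\nu$ and $\beta>0$ such that, uniformly in $u$ and
$0\le t\le T/2$,
\begin{equation}\label{rows}
\sum_vN_t(u,v)-\beta W_0(u)e^{\nu t}\prec e^{\nu't}.
\end{equation}
\end{lemma}

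\begin{proof}
Substitute $\sA=\sZ+\sP$ from the left until the first $\sP$ appears, then from
the right until a $\sP$ appears. Between these two letters, substitute from the
left until a $\sZ$ appears. This gives
\[
\sA^k=\sZ^k+\sum\sZ^i\sP^p\sZ^{i'}+\sum\sZ^i\sP^p\sZ\sA^l\sP\sZ^{i'},
\]
where the sums are over words with $k$ letters and $p\ge1$.

Take a word from the last sum, and consider its second moment summed over $u,v$.
In any diagram, delete the first and last $\sP$ edges of the first trail. The
three remaining pieces meet the second trail at $u$, at the edge of the middle
$\sZ$, and at $v$. So the diagram stays connected, and $\chi\le-1$. Since
$\ell(H)\le2t$, the contribution is at most $n^{1+o(1)}$.

In the middle sum, integrate out $\sP^p$ and sum over $p$. What remains is a
bracket $[\sZ^{i+i'}]$ on two walks, one from $u$ and one from $v$. Let their
lengths be $\ell,\ell'$ and their final types $a,b$, and put $s=t-\ell-\ell'$. We
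compare the integrand with
\[
g=n^{-1}U^0_{ab}(s)\,1\{\ell,\ell'\le T_+\},\qquad 0\le i,i'\le h.
\]
For both integrands, the terms with $i+i'>h/2$ are negligible. For the other
terms, the true integrand is $n^{-1}U_{ab}[0,s]$ up to two errors: a relative
error $O(hLn^{-1/2})$ from the block sizes, and the negligible omission of some
terms with $p>h/2$. By \eqref{renewal} and $s\le T_+$, it differs from $g$ by at
most $n^{-1+o(1)}e^{\nu s/2}$. In the summed second moment of this difference,
every edge is used twice and $\chi\le2$. Lemma \ref{lem:diag} gives the bound
$n^{-2+o(1)}e^{\nu t}n^2\le n^{1+o(1)}$.

Finally, $\Lambda_t$ differs from $\sum_{i,i'}[\sZ^{i+i'}]g$ only in that its two
walks lie in separate brackets. Expand the square of the difference. The diagrams
that do not cancel are those where, in each of the two copies, the two walks
share an edge. They are connected, so $\chi\le1$. Also
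$|g|\le n^{o(1)}e^{-\nu(\ell+\ell')/2}$ and every edge is used at least twice.
The contribution is again at most $n^{1+o(1)}$. This proves \eqref{linear}.

For \eqref{rows}, use instead
\begin{equation}\label{oneside}
\sA^k=\sZ^k+\sum\sZ^i\sP^p+\sum\sZ^i\sP^p\sZ\sA^l\qquad(p\ge1),
\end{equation}
and take $q$-th moments with $u$ pinned. The first term is $\prec e^{\nu t/2}$,
because $\ell(H)\le qt/2$. The comparison made above shows that the second term
equals $\sum_jW_j(u)z_j^{-1}e^{z_jt}\sum_a\pi_a\psi_j(a)$ up to an error
$\prec e^{\nu t/2}$. For the third term, delete the first $\sP$ edge of each
trail. Each final piece shares an edge with another trail, so at most $q/2$
components are unpinned. Thus $\chi\le-q/2$, and the term is
$\prec e^{\nu t}n^{-1/2}\le 1$. Since $W_j(u)\prec1$ and $\re z_j<\nu$ for
$j\ge1$, we obtain \eqref{rows}.
\end{proof}

\begin{lemma}\label{lem:local}
There is $c>0$ with the following property. For $u\ne v$, the vectors
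$(W_j(u))_j$ and $(W_j(v))_j$ can be coupled with independent copies of
$(\cW_j)_j$, started from types $c_u$ and $c_v$, so that the errors are at most
$n^{-c}$ with probability at least $1-n^{-c}$. The events $\{u\in V_*\}$ and
$\{\cW_0>0\}$ then differ by an event of probability $o(1)$. Moreover, whp,
$W_0(u)\ge L^{-2}$ for all $u\in V_*$.
\end{lemma}

\begin{proof}
Let $k=\lfloor c_1L\rfloor$ with $c_1$ small. By Lemma \ref{lem:diag} with
$z=2\re z_j$, the terms of $W_j(u)$ with more than $k$ slots have second moment
at most $L^C\varrho(2\re z_j)^k$. Removing the cutoff $\ell\le T_+$ from the
other terms costs $L^Ce^{-(2\re z_j-\nu)T}$ in second moment.

Now apply \eqref{oneside} to $g_j$. Since $\hat\mu(z_j)\Pi\psi_j=\psi_j$,
integrating out $\sP^p$ reproduces $\psi_j$ up to $O(C^kLn^{-1/2})$. The last sum
in \eqref{oneside} has second moment at most $L^CC^k/n$. Hence
$W_j(u)-[\sA^k]g_j$ is polynomially small in $L^2$.

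If $c_1$ is small, the first $k$ generations around $u$ and $v$ contain at most
$n^{1/5}$ vertices, except with polynomially small probability. Exploring them
one vertex at a time couples them with two independent branching processes, again
except with polynomially small probability (compare \cite{BLM}). Then
$[\sA^k]g_j$ is the $k$-th term of the martingale of Section \ref{sec:modes}.
This proves the first assertion.

Let $r_\pm=T/3\pm(\log L)/(2\nu)$. Two distinct trails with the same endpoints
contain a cycle in their union. By Lemma \ref{lem:diag}, the expected number of
such pairs starting at a given $u$, with lengths at most $r_+$, is at most
$L^Ce^{2\nu r_+}/n=o(1)$. So \eqref{rows} shows that, with probability $1-o(1)$,
\[
\#\{v:d(u,v)\le r_\pm\}=\big(\beta\cW_0+O(n^{-c})\big)\,n^{1/3}L^{\pm1/2}.
\]
By the independence in the coupling and Chebyshev's inequality, whp a positive
fraction of the balls of radius $r_+$ have at least $cn^{1/3}L^{1/2}$ vertices.
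Thus $r_n\le r_+$ whp. The expected number of pairs within distance $r_-$ is
$O(n^{4/3}L^{-1/2})$, so $r_n\ge r_-$ whp.

It follows that $\cW_0>0$ implies $u\in V_*$, except with probability $o(1)$.
Conversely, whp \eqref{rows} holds at $t=r_+$ for all $u$ at once, with an extra
factor $n^\eta$. For $u\in V_*$ it gives
$n^{1/3}/L\le\beta W_0(u)n^{1/3}L^{1/2}+n^{1/3-c}$. So $W_0(u)\ge L^{-2}$, and
$\cW_0>0$ whenever the coupling succeeds.
\end{proof}

\subsection{From Trail Counts to Distances}

Fix a small $\eta>0$. Let $\Omega$ be the event on which:
\begin{itemize}
\item every trail of length at most $T_+$ has at most $h$ edges;
\item the bounds of Lemma \ref{lem:crude} hold with a factor $n^\eta$, for all
vertices and all integers $r,r'$;
\item $W_0\ge L^{-2}$ on $V_*$.
\end{itemize}
Then $\Omega$ holds whp. In exponents of the form $C\eta$, the constant does not
depend on $\eta$.

\begin{proposition}\label{prop:main}
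For large $n$, uniformly in $0\le t\le T_+$,
\[
\E\Big[1_\Omega\,\Big\|\big[1\{d(u,v)>t\}-e^{-\Lambda_t(u,v)}\big]_{u,v\in V_*}
\Big\|\Big]\le n^{1/2+C\eta}.
\]
\end{proposition}

On $\Omega$, the matrix $1\{d\le T/2\}$ has row sums at most $n^{1/2+C\eta}$, and
$|\Lambda_t|\le n^{-1/2+C\eta}$ entrywise for $t\le T/2$. This settles the case
$t\le T/2$. For the rest of the subsection fix $t>T/2$, and put
\[
N=N_t-N_{T/2},\qquad Z=Z_t-Z_{T/2}.
\]
A walk longer than $T/2$ has a unique decomposition $\cP_1e\cP_2$ with
$|\cP_1|\le T/2<|\cP_1|+|e|$. We call $e$ its \emph{crossing arc}. If the walk has
length at most $t$, then $\cP_1$ and $\cP_2$ have length at most $T/2+o(T)$.

Let $f^e(\cP_1,\cP_2)$ indicate that $\cP_1e\cP_2$ is a walk from $u$ to $v$ with
at most $h$ arcs, length at most $t$, and crossing arc $e$. Let $N^e(u,v)$ and
$Z^e(u,v)$ be the sums of $[\sA^{i+i'}]f^e$ and of $[\sZ^{i+i'}]f^e$ over the
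numbers $i,i'$ of arcs in $\cP_1,\cP_2$. In a sum over the arcs $e$ of $G$, these
matrices are always evaluated on $G-e$. Then
\begin{equation}\label{cross}
N=\sum_{e\in G}N^e,\qquad Z=\sum_{e\in G}Z^e-\int Z^e\,\pp(de).
\end{equation}

\begin{lemma}\label{lem:cross}
$\max_{e\in G}\max_{u,v}|N^e(u,v)-Z^e(u,v)|\prec n^{-1/2}$.
\end{lemma}

\begin{proof}
By the Mecke formula it suffices to treat fixed $e,u,v$. We have
$\sA^k-\sZ^k=\sum_i\sZ^i\sP\sA^{k-i-1}$. A diagram for the $q$-th moment consists
of $2q$ trails, each with both ends pinned and length at most $T/2+o(T)$. At
least $q$ of them contain a $\sP$ edge, which no other trail uses. The argument
for Lemma \ref{lem:crude}(b) bounds the moment by
$L^C\sum_{k=q}^{2q}(n^{-1/2+o(1)})^k$.
\end{proof}

Call a pair $u\ne v$ \emph{bad} if the crossing edge of a trail counted by
$N(u,v)$ also belongs to another trail counted by $N(u,v)$.

\begin{lemma}\label{lem:bad}
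On $\Omega$, the indicator matrix of the bad pairs has norm at most
$n^{1/2+C\eta}$.
\end{lemma}

\begin{proof}
We claim that a bad pair has a cycle, of length $l_0$ and at distances $l_1,l_2$
from $u,v$, such that
\begin{equation}\label{cycle}
l_0+2l_1+2l_2\le2T+o(T),\qquad l_0+l_1+l_2\le\tfrac32T+o(T).
\end{equation}
Let $\cP=\cP_1e\cP_2$ be the first trail, and $\cP'$ the other trail through the
edge of $e$. If either repeats a vertex, it contains a cycle with
$l_0+l_1+l_2\le t$, and we are done.

Otherwise $\cP'$ has an \emph{ear}: a subpath $\cQ$ with its ends on $\cP$ and
with no edge or interior vertex on $\cP$. Let $\cQ'$ be the part of $\cP$ between
these ends. For the cycle $\cQ\cup\cQ'$ we have $l_1+|\cQ|+l_2\le t$ and
$l_1+|\cQ'|+l_2\le t$. This gives the first inequality in \eqref{cycle}. The
second follows if $\cQ$ or $\cQ'$ has length at most $T/2+o(T)$. That is so if
both ends of $\cQ$ lie on $\cP_1$, or both on $\cP_2$. In the remaining case,
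every ear joins $\cP_1$ to $\cP_2$. The path $\cP'$ changes sides an odd number
of times, once through $e$. So it has at least two ears, and one of them has
length at most $t/2$. This proves the claim.

Round $l_0,l_1,l_2$ up to integers, which leaves $O(L^3)$ cases. In each case the
row sums are at most $n^{C\eta}(1+e^{\nu(l_0+l_1)}/n)e^{\nu l_2}$ on $\Omega$.
The column sums obey the same bound with $l_1$ and $l_2$ exchanged. By
\eqref{cycle}, the product of the two bounds is at most $n^{1+C\eta}$. The squared
norm is at most this product.
\end{proof}

For $0\le s\le1$, let $S$ be the matrix with entries $s^{N(u,v)}$, and let
$S^{-e}$ be the same matrix for $G-e$. With $\circ$ denoting the entrywise
product, put
\[
X=\sum_{e\in G}Z^e\circ S^{-e}-\int Z^e\circ S\;\pp(de).
\]

\begin{lemma}\label{lem:decouple}
Uniformly in $s$ and $t$, $\E[1_\Omega\|X\|]\le n^{1/2+C\eta}$.
\end{lemma}

\begin{proof}
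For $0\le y\le1$, delete each edge of $G$ independently with probability $y$, and
call the remaining graph $G_y$. Let $Z^e_y$ and $S_y$ be computed on $G_y$, with
$(1-y)\pp$ in place of $\pp$ in the brackets. Put
\[
H_e=Z^e_y\circ S_y,\qquad
X_y=\sum_{e\in G\setminus G_y}H_e-y\int H_e\,\pp(de),\qquad
Q(y)=\E[X_y\mid G].
\]

\emph{Extrapolation.} An entry of $Z^e_y$ is a linear combination of terms
$(1-y)^k$ times the indicator that a given set of at most $h-k$ edges is
retained. The entry $S_y(u,v)$ depends on the retention of at most $hN(u,v)$
edges. So on $\Omega$, $Q$ is a matrix polynomial of degree at most $n^{2\eta}$.
A given edge $e$ is deleted with probability $y$, and in that case $G_y$ is a
thinning of $G-e$. Hence $Q(0)=0$ and $Q'(0)=X$.

Markov's inequality states that $\max|p'|\le2k^2\max|p|$ on $[0,1]$ for
polynomials $p$ of degree $k$. It extends to matrix polynomials by duality.
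Applying it twice to the primitive of $Q$ gives
$\|X\|\le n^{C\eta}\int_0^1\|Q(y)\|\,dy$ on $\Omega$. It remains to show that
$\E\|X_y\|\le n^{1/2+o(1)}$ uniformly in $y$.

\emph{Concentration.} For independent centered $n\times n$ matrices $A_i$ with
sum $A$, the inequality of \cite{Tropp} gives
\[
\E\|A\|\le C\sqrt L\,\big(\|\E AA^T\|+\|\E A^TA\|\big)^{1/2}
+CL\big(\E\max_i\|A_i\|^2\big)^{1/2}.
\]
Given $G_y$, the deleted edges form an independent Poisson process, and $X_y$ is
a centered Poisson integral. Splitting the process into many independent pieces
shows that the inequality applies to $X_y$, with the maximum taken over the
points of the process. So it is enough to prove
\begin{equation}\label{proxies}
\|H_e\|^2\prec n,\qquad \Big\|\int H_eH_e^T\,\pp(de)\Big\|\prec n,\qquad
\Big\|\int H_e^TH_e\,\pp(de)\Big\|\prec n .
\end{equation}
Lemma \ref{lem:diag} remains valid for the smaller intensity of $G_y$.

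We have $\|H_e\|^2\le\|Z^e_y\|_F^2$. In a diagram for the $q$-th moment of the
right side, every component is pinned at an end of $e$, and every edge is used at
least twice. So $\chi\le0$ and $\ell(H)\le qt$, which gives the first bound.

For the second bound, let $C_v$ be the positive semidefinite matrix
\[
C_v(u,u')=\int Z^e_y(u,v)Z^e_y(u',v)\,\pp(de),
\]
and let $\Sigma_v=\operatorname{diag}(S_y(\cdot,v))$. Then
$\int H_eH_e^T\,\pp(de)=\sum_v\Sigma_vC_v\Sigma_v$ and $\|\Sigma_v\|\le1$. So we
need only show that $\|C_v\|\prec1$. A diagram for $\E\tr C_v^q$ has $q$
integrated arcs $e_i$. Through $e_i$ pass two trails, from $u_i$ and from
$u_{i+1}$ to the pinned vertex $v$, with indices modulo $q$. Every edge is used at
least twice, so $\ell(H)\le qt$. If the $e_i$ are deleted, the initial pieces of
all the trails remain connected to one another, and the final pieces remain
connected to $v$. So $\chi\le1-q$, and
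\[
\E\tr C_v^q\le L^Cn^{1-q}e^{q\nu t}\le n^{1+o(1)} .
\]
Thus $\|C_v\|\prec1$. The third bound in \eqref{proxies} follows in the same way,
with $u$ pinned.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
All operations on matrices in this proof are entrywise. By \eqref{cross},
\[
\sum_{e\in G}N^eS^{-e}-\Lambda_tS
=X+S\,(N-Z-\Lambda_t)+\sum_{e\in G}(N^e-Z^e)(S^{-e}-S).
\]
Lemma \ref{lem:decouple} bounds the first term on the right. The second is
bounded in Frobenius norm by \eqref{linear}, used at $t$ and at $T/2$, and by the
entrywise bound on $\Lambda_{T/2}$. In each entry of the third term at most
$2hN(u,v)$ arcs contribute, and Lemma \ref{lem:cross} applies to each of them.

If $u\ne v$ is not a bad pair, deleting a crossing edge destroys exactly one
counted trail. The sum on the left is then $Ns^{N-1}$. For all other pairs, both
quantities lie between $0$ and $N\le n^\eta$. With Lemma \ref{lem:bad} we obtain
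\begin{equation}\label{stein}
\E\big[1_\Omega\|Ns^{N-1}-\Lambda_ts^N\|\big]\le n^{1/2+C\eta}.
\end{equation}

Differentiating $s^Ne^{-s\Lambda_t}$ in $s$ gives
\begin{equation}\label{interp}
e^{-\Lambda_t}-1\{N=0\}=\int_0^1e^{-s\Lambda_t}\big(Ns^{N-1}-\Lambda_ts^N\big)ds .
\end{equation}
We check that on $V_*\times V_*$, entrywise multiplication by $e^{-s\Lambda_t}$
increases operator norms by a factor of at most $n^{C\eta}$. For a multiplier
$f(u)g(v)$ the factor is at most $\max|f|\max|g|$. So the modes $j\ge1$ of
$\Lambda_t$ have factor $o(1)$, and their exponential has factor at most $2$. The
mode $0$ contributes $e^{-y_uy_v}$ with $0\le y_u\le n^{C\eta}$. The identity
\[
e^{-y_uy_v}=1-\int_0^{\max y}1\{w\le y_u\}\,y_ve^{-wy_v}\,dw
\]
bounds its factor by $1+\max y^2$.

Finally, on $\Omega$ the indicators $1\{N=0\}$ and $1\{d>t\}$ differ only where
$d\le T/2$. The proposition follows from \eqref{stein} and \eqref{interp}.
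\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}

Define $R_u$ and $Y_j(u)$ on $V_*$ from the $W_j(u)$ by the formulas \eqref{RY}.
The bounds on their maxima follow from $L^{-2}\le W_0$ and $W_j\prec1$. The
convergence of the empirical law follows from Lemma \ref{lem:local} and
Chebyshev's inequality.

Put $\tau=T+R_u+R_v$ and $x=e^{\nu(t-\tau)}$. Then
\[
\Lambda_t(u,v)=x+\sum_{j\ge1}z_j^{-1}n^{z_j/\nu-1}Y_j(u)Y_j(v)\,x^{z_j/\nu}.
\]
On $\Omega$ the sum over $j\ge1$ is at most $n^{-c}$ in modulus for $t\le T_+$,
and $x\ge L^2$ for $t\ge T_+$.

We have $D_{uv}^2=\int_0^{L^2}2t\,1\{d(u,v)>t\}\,dt$. Proposition
\ref{prop:main} at $T_+$ shows that, whp, $1\{d>T_+\}$ has norm at most
$n^{1/2+C\eta}$ on $V_*$. It dominates $1\{d>t\}$ entrywise for all larger $t$.
Integrating the proposition over $[0,T_+]$, we may therefore replace $D^2_{uv}$ by
$\int_0^{T_+}2te^{-\Lambda_t(u,v)}dt$, at a cost of $n^{1/2+C\eta}$ in operator
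norm whp.

Expand $e^{-(\Lambda_t-x)}$ to a fixed order at which the remainder is
$O(n^{-1})$. In the term indexed by $m\ne0$, extend the integral to all real $t$.
This changes each entry by at most $n^{-1+C\eta}$. Since
\[
\int_{\mathbb R}2t\,x^\zeta e^{-x}\,dt
=\frac{2\Gamma(\zeta)}\nu\Big(\tau+\frac{\Gamma'(\zeta)}{\nu\Gamma(\zeta)}\Big),
\]
the term becomes $-M_m(u,v)$. If $\vartheta(m)\le1/2$, its norm is at most
$n^{1/2+C\eta}$. With the same entrywise accuracy, the term $m=0$ is
$\int_0^\infty(\tau+\nu^{-1}\log x)^2e^{-x}dx$. We conclude that the matrix
\begin{equation}\label{Delta}
\Delta_{uv}=D_{uv}^2-\int_0^\infty(\tau+\nu^{-1}\log x)^2e^{-x}dx
+\sum_{\vartheta(m)>1/2}M_m(u,v)
\end{equation}
has norm at most $n^{1/2+C\eta}$ whp. The integral in \eqref{Delta} has the form
$2R_uR_v+f(u)+f(v)$, and centering removes $f$. Since $\eta$ is arbitrary,
\eqref{expansion} follows. \qed

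\subsection{Proof of Theorem \ref{thm:spec}}

We turn to Part II.

\begin{lemma}\label{lem:indep}
Given survival, the variables $1$, $\cR$, $\cY^m$ and $\cR\cY^m$ $(m\ne0)$ are
linearly independent.
\end{lemma}

\begin{proof}
Fix the type of the root. The vector $(\cW_j)_j$ is compound Poisson, so the part
$\mathcal S$ of its support where $\cW_0>0$ is closed under addition.

First, $\mathcal S$ spans $\mathbb C^{J+1}$. Otherwise there is a nontrivial
relation $\sum_j\alpha_j\cW_j=0$ almost surely. Condition on the root having one
child, of type $b$ and at length $\ell$, and take expectations. This gives
$\sum_j\alpha_je^{-z_j\ell}\psi_j(b)=0$ on a set of $\ell$ of positive measure,
and hence for all $\ell$ and $b$. The $\psi_j$ at each pole are independent, so
$\alpha=0$, a contradiction. Thus $\mathcal S$ contains all positive integer
combinations of a basis, and no nonzero polynomial vanishes on $\mathcal S$.

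Now suppose that a finite sum $\sum_m(\alpha_m+\alpha'_m\cR)\cY^m$ vanishes,
where $m=0$ is allowed. By continuity it vanishes on $\mathcal S$. Multiplying a
point of $\mathcal S$ by a positive integer $k$ multiplies $\cY^m$ by
$k^{\omega(m)}$ and lowers $\cR$ by $\nu^{-1}\log k$. The sequences $k^\omega$ and
$k^\omega\log k$ are linearly independent, as one sees along the powers of a prime
$p$ for which the numbers $p^\omega$ are distinct. So for each $\omega$ the sum
$\sum_{\omega(m)=\omega}\alpha'_m\cY^m$ vanishes on $\mathcal S$, and then so does
$\sum_{\omega(m)=\omega}\alpha_m\cY^m$. Now $\cY^m$ is a nonzero constant times
$\cW_0^{\omega(m)}\prod_j(\cW_j/\cW_0)^{m_j}$. These are therefore polynomial
relations on $\mathcal S$, and all their coefficients vanish.
\end{proof}

By Lemma \ref{lem:indep} and the weak convergence in Theorem \ref{thm:exp}, any
fixed finite family of the vectors $\one,R,Y^m,RY^m$ has smallest singular value
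at least $c\sqrt n$ whp. The same then holds for the family centered by $\bJ$,
with $\one$ omitted.

Let $k\le k_*$ satisfy $\vartheta_k>\vartheta_{k+1}$, where we set
$\vartheta_0=1$. Put
\[
A_k=\bJ\Big(-2RR^T+\sum_{\vartheta(m)\ge\vartheta_k}M_m\Big)\bJ .
\]
This matrix is real and symmetric. It equals $\Phi\mathcal B\Phi^T$, where $\Phi$
has the $2k+1$ columns $\bJ R$, $\bJ Y^m$, $\bJ(RY^m)$, and $\mathcal B$ is block
diagonal with blocks
\[
-2\qquad\text{and}\qquad
b_mn^{-\omega(m)}\begin{pmatrix}T+O(1)&1\\1&0\end{pmatrix}.
\]
So $A_k$ has rank $2k+1$, and its nonzero eigenvalues have modulus at least
$cn^{\vartheta_k}/T$.

The span of the $\bJ Y^m$ is closed under conjugation. On its orthogonal
complement, of codimension $k$, the quadratic form of $A_k$ is nonpositive. The
form vanishes on a subspace of codimension $k+1$. Hence $A_k$ has exactly $k$
positive and $k+1$ negative eigenvalues. Theorem \ref{thm:exp} gives
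$\|\bar D-A_k\|\le n^{\vartheta_{k+1}+\eta}$ whp. By Weyl's inequality,
\[
\sigma_{k+1}\le n^{\vartheta_{k+1}+\eta},\qquad\text{and}\qquad
\sigma_k\ge n^{\vartheta_k-\eta}\quad\text{if }k\ge1 .
\]
This proves the theorem except for the lower bound when $k>k_*$.

For that bound, choose $C_0$ such that whp a set $V'$ of at least $cn$ vertices
has $|R_u|\le C_0$. Put $t=T-2C_0-2/\nu$. Testing Proposition \ref{prop:main} on
the indicator of $V'$ shows that at least $cn^2$ pairs in $V'$ have
$d(u,v)\le t$. For these pairs the integral in \eqref{Delta} is at least
$(t+1/\nu)^2$ by Jensen's inequality, while $M_m(u,v)=o(1)$. So
$\|\Delta\|_F^2\ge cn^2$.

Since $\|\Delta\|\le n^{1/2+\eta}$, the moduli of the eigenvalues of $\Delta$ sum
to at least $cn^{3/2-\eta}$. Since $|\tr\Delta|\le CnT^2$, the same holds for the
positive eigenvalues of $-\Delta$ alone. Hence, for each fixed $i$, the $i$-th
largest eigenvalue of $-\Delta$ is at least $cn^{1/2-\eta}$. The matrix
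$\bar D+\Delta$ has bounded rank, so interlacing gives
$\sigma_k\ge cn^{1/2-\eta}$ whp. \qed

\subsection{Proof of Theorem \ref{thm:blocks}}

Let $\cT$ be the branching tree with its lengths and without its types. Under
(H), $\cT$ is a Poisson$(\gl_1)$ tree independent of $c_o$. Given $\cT$, the types
form a stationary Markov chain with transition probabilities
$B_{ab}\pi_b/\gl_1$. The survival event, $\cR$, and the $\cY_j$ of the neutral
modes are functions of $\cT$. By (C2), $|\hat F(z)|<\hat F(\re z)$ for nonreal
$z$.

If \eqref{threshold} fails, all modes are neutral. In this case set $\theta=1/2$
and $k_0=k_*$. If it holds, set $\theta=\nu_2/\nu$. A multiset that contains a
mode which is not neutral then has $\vartheta(m)\le\theta$, with equality only for
a single mode with $z_j=\nu_2$. Let $\mathcal I$ be the set of these modes. Their
$\psi_j$ are real multiples of the eigenvectors $\phi_k$ with $\gl_k=\gl_2$,
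because the residue $-1/(\gl_2\hat F'(\nu_2))$ is positive.

\medskip\noindent\emph{The blind eigenvectors.}
Let $\cV$ be the span of $\one$, $R$, and the $Y^m$, $RY^m$ with
$\vartheta(m)>\theta$. It contains the range of $A_{k_0}$, and
$\|\bar D-A_{k_0}\|\le n^{\theta+\eta}$. For $k\le k_0$ we have
$\sigma_k\ge n^{\theta+c}$, so $\xi_k$ is within $o(1)$ of $\cV$. Thus
$\sqrt n\,\xi_k$ is, up to $o(1)$ in mean square, a combination of the spanning
vectors with bounded coefficients. The joint empirical law of these vectors has
the same limit in every block. This proves (i) and the first claim of (ii).

\medskip\noindent\emph{Square integrability.}
Let $j\in\mathcal I$, and in this paragraph scale $\psi_j$ to have norm one in
$L^2(\pi)$. Conditioning the martingale on $\cT$ and $c_o$ gives
\begin{equation}\label{cond}
\E[\cW_j\mid\cT,c_o]=\psi_j(c_o)\cW',\qquad
\cW'=\lim_i\Big(\frac{\gl_2}{\gl_1}\Big)^i
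\sum_{x\text{ in generation }i}e^{-\nu_2\ell_x}.
\end{equation}
Here $\cW'\ge0$ has mean one. In particular $\E[\cW_j\mid\cT]=0$. For real $t$,
put $\mathcal E_t=\exp(-e^{\nu t}\cW_0)$ and
\[
\varphi(t)=\E\mathcal E_t,\qquad f(t)=e^{\nu_2t}\,\E[\cW'\mathcal E_t],\qquad
g(t)=e^{2\nu_2t}\,\E[\cW_j^2\mathcal E_t].
\]
The Mecke formula, applied to the children of the root, gives
\[
f=\gl_2\varphi\cdot(F*f),\qquad g=\gl_1\varphi\cdot(F*g)+f^2/\varphi .
\]
As $t\to\infty$, $\varphi(t)$ decreases to the extinction probability $q_0>0$,
and $\gl_1q_0<1$. So $\gl_1\varphi\le\gamma<1$ to the right of some $t_0$. To the
left of $t_0$, both $f$ and $g$ are $O(e^{\nu_2t})$.

Convolution with $F$ is a contraction on $L^p(-\infty,t_1]$ for every $t_1$. In
$L^2(-\infty,t_1]$ we get $\|f\|\le C+\gamma\|f\|$, with $C$ independent of $t_1$.
Hence $f\in L^2(\mathbb R)$. The same argument in $L^1$ then gives
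$g\in L^1(\mathbb R)$. Finally,
\[
\int_{\mathbb R}g(t)\,dt
=\nu^{-1}\Gamma(2\theta)\,\E\big[\cW_j^2\cW_0^{-2\theta};\cW_0>0\big],
\]
so $\cY_j$ is square integrable.

On $\Omega$, if $u\in V_*$ and the coupling of Lemma \ref{lem:local} succeeds,
then $|Y_j(u)|\le2|\cY_j|+1$. The failures contribute at most $n^{-c+C\eta}$ to
the expectation of $n^{-1}\sum_{u\in V_*}Y_j(u)^2$ on $\Omega$. So $Y_j^2$ is
uniformly integrable under the empirical law, in probability.

\medskip\noindent\emph{The informative eigenvector.}
Let $w\in\cV$ with $\|w\|^2\le n$. Its coefficients are bounded. So along
subsequences the empirical law of $(w,Y_j)$ converges to the law, given survival,
of some $(w_\infty,\cY_j)$, where $w_\infty$ is a square integrable function of
$\cT$. The products $wY_j$ are uniformly integrable, and $\E[\cY_j\mid\cT]=0$.
Hence $\langle w,Y_j\rangle=o(n)$ uniformly in $w$. In other words, the projection
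$\tilde Y_j$ of $Y_j$ on $\cV^\perp$ satisfies $\|\tilde Y_j-Y_j\|=o(\sqrt n)$.

Since there is no tie and $\max|R_u|=o(T)$, Theorem \ref{thm:exp} now gives
\[
\bar D=A_{k_0}+\frac{2\Gamma(\theta)}{\nu\nu_2}\,Tn^{\theta-1}
\sum_{j\in\mathcal I}\tilde Y_j\tilde Y_j^T+o(Tn^\theta)
\]
in operator norm. The two main terms have orthogonal ranges. The first has $k_0$
positive eigenvalues, and its nonzero eigenvalues exceed $n^{\theta+c}$ in
modulus. The second has $|\mathcal I|$ positive eigenvalues, all of order
$Tn^\theta$. By Weyl's inequality and the Davis--Kahan theorem \cite{DK},
\[
\Big\|\sqrt n\,\xi_{k_0+1}-\sum_{j\in\mathcal I}\alpha_jY_j\Big\|=o(\sqrt n)
\qquad\text{with }c\le|\alpha|\le C .
\]
By \eqref{cond}, the average of this vector over block $a$ is
\[
\E\big[\cW'e^{\nu_2\cR}\mid\text{survival}\big]
\sum_{j\in\mathcal I}\alpha_j\psi_j(a)+o(1).
\]
The expectation is positive. The function $\sum_j\alpha_j\psi_j$ has mean zero
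under $\pi$ and norm bounded below. So two of the block averages differ by a
constant, which proves (ii).

\medskip\noindent\emph{Two blocks.}
In the setting of (iii), $\mathcal I$ has one element $j$, and we scale $\psi_j$
to take the values $\pm1$. Since the lengths have a density, $\cW_j$ vanishes,
almost surely, only when the corresponding variable vanishes for every child of
the root. So the probability of $\{\cW_j=0\}$ is a fixed point of the offspring
generating function, and it equals $q_0$. The error rate therefore converges to
the probability, given survival, that $\psi_j(c_o)\cW_j<0$, provided that this is
less than $1/2$.

To see that it is, declare each edge open with probability $\gl_2/\gl_1$. Let a
child copy its parent's type across an open edge and take a fresh uniform type
otherwise. Write $\psi_j(c_o)\cW_j=\cW^\circ+\cW^\bullet$, where $\cW^\circ\ge0$
is the martingale limit over the open cluster of the root and has mean one. Given
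the tree and the open edges, $\cW^\bullet$ is symmetric. So the error probability
is one half of the probability, given survival, that $|\cW^\bullet|>\cW^\circ$.
The event $|\cW^\bullet|<\cW^\circ$ has positive probability: condition on the
root having many children, all across open edges, and use the law of large
numbers. This proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:KS}}

(i) The scale of the lengths does not affect \eqref{exponent} or
\eqref{threshold}, so take $\hat F(z)=(1+z)^{-\kappa}$. The density is bounded and
$\hat F'$ has no zeros, so the law is admissible. We have
$\nu=\gl_1^{1/\kappa}-1$, which turns \eqref{threshold} into \eqref{mean}. Also
$\nu_2=\gl_2^{1/\kappa}-1$. The neutral modes other than $\nu$ are among the
numbers
\[
\gl_1^{1/\kappa}e^{2\pi\mathrm i j/\kappa}-1,\qquad 0<|j|<\kappa/4 .
\]
There are none if $\kappa\le4$. Otherwise, under the cosine condition, their real
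parts are at most $\gl_1^{1/(2\kappa)}-1$. This is less than $\nu_2$, because
\eqref{mean} implies $\gl_2>\sqrt{\gl_1}$. In both cases $k_0=0$ and there is no
tie.

\medskip
(ii) Condition \eqref{mean} says that
$1+\gve>\cosh^{2\kappa}(\log\gl_1/(2\kappa))$, and the right side is at most
$\exp((\log\gl_1)^2/(4\kappa))$. So it holds for all
$\kappa\ge\kappa_0=4+(\log\gl_1)^2/\log(1+\gve)$. A multiset of neutral modes has
$\vartheta(m)\ge\nu_2/\nu$ exactly when
\begin{equation}\label{count}
\sum_jm_j\big(1-\cos(2\pi j/\kappa)\big)\le1-(\gl_2/\gl_1)^{1/\kappa}.
\end{equation}
For fixed $m$, the two sides are analytic in $\kappa$ and have different orders
as $\kappa\to\infty$. So ties occur for only countably many $\kappa$. Choose
$\kappa\in[\kappa_0,\kappa_0+1]$ with no tie.

Since $1-\cos(2\pi j/\kappa)\ge8j^2/\kappa^2$, \eqref{count} implies
$\sum_jm_jj^2\le C\kappa$. Hence, for every $y>0$,
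\[
k_0\le e^{Cy\kappa}\prod_{j\ge1}\big(1-e^{-yj^2}\big)^{-2}
\le\exp\big(Cy\kappa+Cy^{-1/2}\big).
\]
Take $y=\kappa^{-2/3}$, and note that $\kappa\le C/\gve$ when $\gve\le1$.

\medskip
(iii) Rescale the lengths so that $\nu=1$. Let $\Xi=\sqrt{\gl_1}\,e^{-\ell/2}$,
where $\ell$ has law $F$. Then $0<\Xi<\sqrt{\gl_1}$ and $\E\Xi^2=1$. Condition
\eqref{threshold} says that $\E\Xi>(1+\gve)^{-1/2}$. This forces $\gve>0$ and
\[
\E(\Xi-1)^2=2(1-\E\Xi)\le\gve .
\]
For $1/2\le\re z\le2$ we have $|\Xi^{2z}-1-2z(\Xi-1)|\le C|z|^2(\Xi-1)^2$. This is
Taylor's formula when $\Xi\ge1/2$, and it is trivial otherwise. Therefore
\[
\gl_1\hat F(z)=\gl_1^{1-z}\,\E\Xi^{2z}=\gl_1^{1-z}\big(1+O(|z|^2\gve)\big),
\]
with a constant that depends only on $\gl_1$. Taking $z=3/4$ shows that
$\nu_2<3/4$ when $\gve$ is small.

Let $1\le j\le c_1\gve^{-1/3}$. By Rouch\'e's theorem, $\gl_1\hat F(z)=1$ has a
root within distance $Cj^2\gve$ of $1+2\pi\mathrm i j/\log\gl_1$. These roots are
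distinct neutral modes. If $c_1$ is small, every nonempty subset of them has
\[
\vartheta(m)\ge1-C\gve\sum_{j\le c_1\gve^{-1/3}}j^2\ge1-Cc_1^3>\tfrac34>\nu_2 .
\]
So $k_0\ge2^{\lfloor c_1\gve^{-1/3}\rfloor}-1$, which gives the stated bound for
$\gve\le\gve_0$. \qed

\section{Conclusion}

For admissible random lengths, and after $o(n)$ remote vertices are removed, the
geodesic matrix of a sparse block model concentrates around a matrix of bounded
rank with error $n^{1/2+o(1)}$. Its outliers are generated by the Malthusian
roots. In homogeneous models the spread of the lengths has two opposite effects:
it damps the neutral modes, and it raises the threshold. A bounded number of MDS
coordinates suffices everywhere above the Kesten--Stigum bound, and the best
possible index of an informative outlier is $\exp(\Theta(\gve^{-1/3}))$ near it.
We have not treated the matrix on the whole giant component, or the eigenvectors
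with eigenvalues of order $n^{1/2+o(1)}$.

\begin{thebibliography}{99}

\bibitem{ABRS} Abbe, E., Boix-Adser\`a, E., Ralli, P., Sandon, C.: Graph powering
and spectral robustness. SIAM J. Math. Data Sci. \textbf{2} (2020)

\bibitem{BR} Barbour, A.D., Reinert, G.: Small worlds. Random Structures
Algorithms \textbf{19} (2001)

\bibitem{BHH11} Bhamidi, S., van der Hofstad, R., Hooghiemstra, G.: First passage
percolation on the Erd\H os--R\'enyi random graph. Combin. Probab. Comput.
\textbf{20} (2011)

\bibitem{BHH17} Bhamidi, S., van der Hofstad, R., Hooghiemstra, G.: Universality
for first passage percolation on sparse random graphs. Ann. Probab. \textbf{45}
(2017)

\bibitem{BB14} Bhattacharyya, S., Bickel, P.J.: Community detection in networks
using graph distance. arXiv:1401.3915 (2014)

\bibitem{BB15} Bhattacharyya, S., Bickel, P.J.: Spectral clustering and block
models: a review and a new algorithm. arXiv:1508.01819 (2015)

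\bibitem{Big} Biggins, J.D.: Uniform convergence of martingales in the branching
random walk. Ann. Probab. \textbf{20} (1992)

\bibitem{BJR} Bollob\'as, B., Janson, S., Riordan, O.: The phase transition in
inhomogeneous random graphs. Random Structures Algorithms \textbf{31} (2007)

\bibitem{BLM} Bordenave, C., Lelarge, M., Massouli\'e, L.: Nonbacktracking
spectrum of random graphs: community detection and nonregular Ramanujan graphs.
Ann. Probab. \textbf{46} (2018)

\bibitem{CGTH} Chen, C.-F., Garza-Vargas, J., Tropp, J.A., van Handel, R.: A new
approach to strong convergence. arXiv:2405.16026 (2024)

\bibitem{Chen} Chen, L.H.Y.: Poisson approximation for dependent trials. Ann.
Probab. \textbf{3} (1975)

\bibitem{DK} Davis, C., Kahan, W.M.: The rotation of eigenvectors by a
perturbation. III. SIAM J. Numer. Anal. \textbf{7} (1970)

\bibitem{DKMZ} Decelle, A., Krzakala, F., Moore, C., Zdeborov\'a, L.: Asymptotic
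analysis of the stochastic block model for modular networks and its algorithmic
applications. Phys. Rev. E \textbf{84}, 066106 (2011)

\bibitem{DCGT} Dreveton, M., Chucri, C., Grossglauser, M., Thiran, P.: Why the
metric backbone preserves community structure. arXiv:2406.03852 (2024)

\bibitem{EI} Eskenazis, A., Ivanisvili, P.: Polynomial inequalities on the
Hamming cube. Probab. Theory Related Fields \textbf{178} (2020)

\bibitem{IKM} Iksanov, A., Kolesko, K., Meiners, M.: Asymptotic fluctuations in
supercritical Crump--Mode--Jagers processes. Ann. Probab. \textbf{52} (2024)

\bibitem{KK} Kolossv\'ary, I., Komj\'athy, J.: First passage percolation on
inhomogeneous random graphs. Adv. in Appl. Probab. \textbf{47} (2015)

\bibitem{LP} Last, G., Penrose, M.: Lectures on the Poisson Process. Cambridge
University Press (2017)

\bibitem{Mas} Massouli\'e, L.: Community detection thresholds and the weak
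Ramanujan property. In: Proc. 46th ACM Symposium on Theory of Computing (2014)

\bibitem{MNS15} Mossel, E., Neeman, J., Sly, A.: Reconstruction and estimation in
the planted partition model. Probab. Theory Related Fields \textbf{162} (2015)

\bibitem{MNS18} Mossel, E., Neeman, J., Sly, A.: A proof of the block model
threshold conjecture. Combinatorica \textbf{38} (2018)

\bibitem{RLRF} Reittu, H., Leskel\"a, L., R\"aty, T., Fiorucci, M.: Analysis of
large sparse graphs using regular decomposition of graph distance matrices.
arXiv:1811.10470 (2018)

\bibitem{SM} Stephan, L., Massouli\'e, L.: Robustness of spectral methods for
community detection. In: Conference on Learning Theory (2019). arXiv:1811.05808

\bibitem{Tropp} Tropp, J.A.: The expected norm of a sum of independent random
matrices: an elementary approach. In: High Dimensional Probability VII.
Birkh\"auser (2016)

\end{thebibliography}

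\end{document}
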